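\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\bTheta}{\bm{\Theta}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bdelta}{\bm{\delta}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bsm}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\trans}{^{\rm T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
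\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{\bf Proving Consistency of Dirichlet-Multinomial Mixture Regression via a Single Lipschitz Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In microbiome cluster analysis, penalized mixture regression is used to decide which covariates act on all communities alike and which act differently. For their Dirichlet-multinomial mixture regression (DMMR) model, Liu, Yin, Zhou, Li and Chen showed that the linearly constrained group lasso criterion has a root-$n$ consistent local maximizer. We give a simpler proof. In suitable coordinates, and on a ball whose radius is of larger order than $n^{-1/2}$, the criterion equals the nonrandom paraboloid $-\|\bu\|^2/2$ plus a function whose Lipschitz constant has mean $O(n^{-1/2})$. The theorem then follows from one inequality, valid for almost every sample, and Markov's inequality. No comparison on spheres and no event of sample curvature is needed, and the proof also bounds the mean error explicitly. The same Lipschitz bound gives selection consistency of the adaptive estimator without subgradients or multipliers.

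\medskip
\noindent Keywords: Exact penalty; Group lasso; Mixture models; Root-$n$ consistency.
\end{abstract}

\section{Introduction}\label{s:intro}

In microbiome studies, samples are commonly grouped into communities by fitting a mixture to their taxon counts. For example, \citet{holmes2012} used mixtures of Dirichlet-multinomial distributions. \citet{liu2025} let the mean composition of each component depend on covariates, and adapted the penalty of \citet{li2022} to separate common effects from cluster-specific ones. The main theorem for this DMMR model is that the penalized likelihood has a root-$n$ consistent local maximizer. A corollary states that adaptive weights \citep{zou2006} remove the null effects.

Proofs of such theorems for nonconcave likelihoods are mostly of two kinds: sphere arguments and curvature arguments. The sphere argument descends from \citet{cramer1946} and was adapted to penalties by \citet{fan2001}; it is the one used by \citet{liu2025}. Given a tolerance $\varepsilon$, one expands the criterion uniformly on a sphere of radius $c/\sqrt n$, and chooses $c$ so that the quadratic term dominates the other terms with probability at least $1-\varepsilon$. The resulting maximizer depends on $\varepsilon$, so a further step is needed to obtain one sequence of estimators.

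Curvature arguments first find an event of high probability on which the sample criterion is strongly concave near the truth, or is bracketed by quadratics. A deterministic argument on that event then bounds the error by the size of the score. \citet{spokoiny2012}, \citet{loh2015} and \citet{kuchibhotla2018} developed different versions of this approach.

However, both kinds of proof must weigh a random remainder against the quadratic term. Selection consistency then usually takes a second analysis, based on the stationarity conditions. For DMMR these involve multipliers and the subgradients of linearly dependent groups.

In this work, we treat the whole random part of the likelihood in the way the penalty is usually treated, namely as a function with a small Lipschitz constant. The quadratic term is then exact, and there is no remainder to weigh against it. Comparing the maximizer with the truth gives the rate. Comparing it with its projection onto the true model gives selection.

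The deterministic ideas are known. The closest earlier work is the perturbation theory of optimization, in which a Lipschitz perturbation moves an optimizer with quadratic growth by at most a multiple of the Lipschitz constant \citep[Proposition~4.32]{bonnans2000}. In statistical applications the perturbation is typically controlled on a fixed set by a limit theorem in a function space, under second-moment conditions on envelopes; see \citet[Chapter~5]{shapiro2009} and, for rates in mean, \citet{banholzer2022}. Our projection step is the exact penalty principle \citep[Proposition~2.4.3]{clarke1983}, and its coordinatewise counterpart is Lemma~1 of \citet{fan2001}. Viewing the log-likelihood as nearly quadratic goes back to Le~Cam; see \citet{geyer2012}. What we add is a choice of radius for which the required Lipschitz bound is an elementary first-moment calculation. None of the results just cited is assumed in the proofs.

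Section~\ref{s:model} recalls the model and introduces the coordinates. Section~\ref{s:theory} states the results, and Section~\ref{s:discuss} compares the argument with earlier ones. The regularity conditions and complete proofs are in Supplement~\ref{supp:proof}.

\section{The DMMR Framework}\label{s:model}

In this section, we review the model and the penalized criterion of \citet{liu2025}, and then remove the constraints by a change of coordinates. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.

\subsection{Overview of the Model}

An observation $\bV=(\bsm,\bx)$ consists of $p$ taxon counts with total $M=\sum_j m_j$ and a covariate vector $\bx\in\real^q$. The law of $(M,\bx)$ does not involve the parameters. Given $(M,\bx)$, the counts have mass function
\begin{equation}\label{eq:density}
f(\bV;\bTheta)=\frac{M!}{\prod_j m_j!}\sum_{k=1}^K\pi_k\,
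\frac{\prod_{j=1}^p\prod_{t=0}^{m_j-1}(\alpha_j^{[k]}+t\theta_k)}{\prod_{t=0}^{M-1}(1+t\theta_k)},
\end{equation}
where
\[
\alpha_j^{[k]}=\frac{\exp(\beta_{0j}^{[k]}+\bx\trans\bbeta_j^{[k]})}{\sum_{j'=1}^p\exp(\beta_{0j'}^{[k]}+\bx\trans\bbeta_{j'}^{[k]})}.
\]
The vector $\bTheta$ stacks the proportions $\pi_k>0$, the dispersions $\theta_k>0$, the intercepts $\bbeta_0^{[k]}\in\real^p$ and the $q\times p$ matrices $\bB^{[k]}=(\bbeta_1^{[k]},\ldots,\bbeta_p^{[k]})$. We abbreviate the constraints $\sum_k\pi_k=1$, $\bone\trans\bbeta_0^{[k]}=0$ and $\bB^{[k]}\bone=\bzero$ to $\bD\bTheta=\bd$. The number of free parameters is
\[
\nu=\dim\ker\bD=2K-1+K(q+1)(p-1).
\]
By \eqref{eq:density}, $\log f$ is infinitely differentiable in $\bTheta$. We write $\bTheta^\star$ for the true value and $l(\bTheta)=\sum_{i=1}^n\log f(\bV_i;\bTheta)$.

\subsection{Penalized Estimation and Heterogeneity Pursuit}

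Each covariate has a common effect, the average over $k$ of its row in $\bB^{[k]}$. It also has $K$ cluster-specific effects, the deviations of these rows from their average. These $G=(K+1)q$ vectors are linear in $\bTheta$ and are denoted by $\bT_g\bTheta$. The estimation problem is
\begin{equation}\label{eq:objective}
\max_{\bTheta}\ \Big\{l(\bTheta)-n\lambda\sum_{g=1}^G w_g\|\bT_g\bTheta\|\Big\}
\quad\text{s.t.}\quad \bD\bTheta=\bd,
\end{equation}
with $\lambda\ge0$. The non-adaptive problem has $w_g=1$ for all $g$. Adaptive weights may be infinite; with the convention $\infty\cdot0=0$, an infinite weight forces its group to vanish.

\subsection{Information Coordinates}

Choose a basis of $\ker\bD$ that is orthonormal for the Fisher information $\bI(\bTheta^\star)$, and let $\bN$ have these vectors as columns. The feasible points near the truth are exactly the points $\bTheta^\star+\bN\bu$ with $\bu\in\real^\nu$ near $\bzero$. Define $R_n$ by
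\begin{equation}\label{eq:R}
\frac1n\,l(\bTheta^\star+\bN\bu)=R_n(\bu)-\frac12\|\bu\|^2 .
\end{equation}
The merit of this definition is that both the gradient and the Hessian of $R_n$ at $\bzero$ are averages of centered variables.

\section{Theoretical Guarantee}\label{s:theory}

As in \citet{fan2001}, existence of a local maximizer means existence with probability tending to one. More cannot be asked: if all reads fall in the first taxon, raising its unpenalized intercept relative to the others always improves the criterion.

The following statements contain Theorem~3.1 and Corollary~3.2 of \citet{liu2025}.

\begin{theorem}[Estimation Consistency]\label{thm:main}
Let $p,q,K$ be fixed, let Assumption~\ref{ass} hold, and take $w_g=1$ and $\lambda=O(n^{-1/2})$. There is a sequence $\widehat\bTheta^{(0)}$ that is a local maximizer of \eqref{eq:objective} with probability tending to one and satisfies $\sqrt n(\widehat\bTheta^{(0)}-\bTheta^\star)=O_p(1)$. Moreover, writing $\widehat\bTheta^{(0)}=\bTheta^\star+\bN\widehat\bu$ and $\tau=\sum_g\|\bT_g\bN\|$, we have for all large $n$
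\begin{equation}\label{eq:mean}
\E\|\widehat\bu\|\le\frac{2(\sqrt\nu+1)}{\sqrt n}+2\tau\lambda .
\end{equation}
\end{theorem}

\begin{corollary}[Selection Consistency]\label{cor:selection}
Let $p,q,K$ be fixed and let Assumption~\ref{ass} hold. Take $w_g=\|\bT_g\widehat\bTheta^{(0)}\|^{-\gamma}$, where $\widehat\bTheta^{(0)}$ is any root-$n$ consistent estimator, such as that of Theorem~\ref{thm:main}. Suppose that $\lambda=O(n^{-1/2})$ and $\lambda n^{(\gamma+1)/2}\to\infty$. There is a sequence $\widehat\bTheta_\lambda^\gamma$ with $\sqrt n(\widehat\bTheta_\lambda^\gamma-\bTheta^\star)=O_p(1)$ that, with probability tending to one, is a local maximizer of \eqref{eq:objective} and satisfies
\[
\{g:\bT_g\widehat\bTheta_\lambda^\gamma=\bzero\}=\{g:\bT_g\bTheta^\star=\bzero\}.
\]
\end{corollary}

The bound \eqref{eq:mean} is not part of the original theorem, and the original corollary asks for the stronger condition $\lambda n^{1/2}\to0$.

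\section{Discussion}\label{s:discuss}

We have derived both consistency results from one bound on a Lipschitz constant. The probability used consists of the variance of a sample mean, the law of large numbers at the single point $\bTheta^\star$, and Markov's inequality.

The earlier proofs of the theorem are not long, and they start from the same facts about the score and the Hessian. The saving is in what follows those facts. Unlike the sphere argument, ours has no tolerance $\varepsilon$, no constant $c(\varepsilon)$, and no final passage to a single sequence. Unlike the curvature argument, it has no exceptional event, no eigenvalue bound for a sample Hessian, and no remainder to absorb. This is why it yields a bound in mean at no extra cost. Unlike the perturbation argument on a fixed set, it needs no limit theorem in a function space and no preliminary proof of consistency.

The saving is larger for the corollary. \citet{liu2025} solve the stationarity equations and single out a term that diverges. Other null groups can contribute terms of the same order, so that route also requires ruling out cancellation. We compare values of the criterion, to which all null groups contribute with the same sign.

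Like the original statements, ours concern a local maximizer near the truth, with $K$ known and the dimensions fixed. They do not say that a given algorithm finds this maximizer. Growing dimensions would require a rate for the quantity $\varepsilon_n$ in Lemma~\ref{lem:lip}.

\appendix

\section{Proof}\label{supp:proof}

Write $\partial_{\bv}$ for the derivative with respect to $\bTheta$ in the direction $\bv$.

\begin{assumption}[Regularity condition]\label{ass}
The $\bV_i$ are independent copies of $\bV$, which follows the model at the feasible point $\bTheta^\star$.
\begin{enumerate}
\item For $\bv\in\ker\bD$, we have $\E\,\partial_{\bv}\log f(\bV;\bTheta^\star)=0$ and
\[
\E\{\partial_{\bv}\log f(\bV;\bTheta^\star)\}^2=-\E\,\partial_{\bv}^2\log f(\bV;\bTheta^\star)=\bv\trans\bI(\bTheta^\star)\bv .
\]
\item For nonzero $\bv\in\ker\bD$, we have $0<\bv\trans\bI(\bTheta^\star)\bv<\infty$.
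\item There is an integrable $H(\bV)$ such that, almost surely, $|\partial_{\bv_1}\partial_{\bv_2}\partial_{\bv_3}\log f(\bV;\bTheta)|\le H(\bV)$ for all unit vectors $\bv_1,\bv_2,\bv_3\in\ker\bD$ and all feasible $\bTheta$ in a fixed neighborhood of $\bTheta^\star$.
\end{enumerate}
\end{assumption}

These are the parts we need of conditions (A)--(C) of \citet{fan2001}, which \citet{liu2025} adopt along the constraints. Supplement~\ref{supp:third} comments on how the third is printed there. Below, $n$ is large enough that $\bTheta^\star+\bN\bu$ is feasible and lies in the neighborhood of condition~3 whenever $\|\bu\|\le n^{-1/4}$.

\begin{lemma}[Lipschitz Bound]\label{lem:lip}
There are nonrandom radii $r_n\le n^{-1/4}$ with $\sqrt n\,r_n\to\infty$ such that, on the ball $\ball_n=\{\|\bu\|\le r_n\}$, the function $R_n$ has a Lipschitz constant $L_n$ with $\E L_n\le(\sqrt\nu+1)/\sqrt n$.
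\end{lemma}

\begin{proof}
By conditions 1 and 2 and the choice of $\bN$, the gradient $\nabla R_n(\bzero)$ is an average of i.i.d.\ centered vectors with identity covariance, so $\E\|\nabla R_n(\bzero)\|\le\sqrt{\nu/n}$. The Hessian $\nabla^2R_n(\bzero)$ is an average of i.i.d.\ centered integrable matrices, so $\E\|\nabla^2R_n(\bzero)\|\to0$ by the law of large numbers in $L^1$. Let $S_n=\sup_{\|\bu\|\le n^{-1/4}}\|\nabla^2R_n(\bu)\|$. Condition~3 and the mean value inequality give
\begin{equation}\label{eq:eps}
\varepsilon_n:=\E S_n\le\E\|\nabla^2R_n(\bzero)\|+n^{-1/4}\|\bN\|^3\,\E H(\bV)\longrightarrow0 .
\end{equation}
Take
\[
r_n=\frac{n^{-1/2}}{\varepsilon_n+n^{-1/4}},\qquad L_n=\|\nabla R_n(\bzero)\|+r_nS_n .
\]
Then $r_n\le n^{-1/4}$, so $\|\nabla R_n\|\le L_n$ on $\ball_n$. Also $\sqrt n\,r_n\to\infty$, and $\E(r_nS_n)=r_n\varepsilon_n\le n^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
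By \eqref{eq:R}, the criterion divided by $n$ is $F_n(\bu)-\|\bu\|^2/2$, where
\[
F_n(\bu)=R_n(\bu)-\lambda\sum_{g=1}^G\|\bT_g(\bTheta^\star+\bN\bu)\|
\]
is $(L_n+\tau\lambda)$-Lipschitz on $\ball_n$. Let $\widehat\bu$ maximize the criterion over the compact set $\ball_n$.\footnote{A real function that is measurable in the data and continuous on a compact Euclidean parameter set has a measurable maximizer \citep[Lemma~2]{jennrich1969}. In the corollary, this is applied separately on each of the finitely many events that specify which weights are infinite.} Comparison with $\bzero$ gives
\[
\tfrac12\|\widehat\bu\|^2\le F_n(\widehat\bu)-F_n(\bzero)\le(L_n+\tau\lambda)\|\widehat\bu\| .
\]
Hence $\|\widehat\bu\|\le2(L_n+\tau\lambda)$, and taking expectations gives \eqref{eq:mean}. By Markov's inequality, $\sqrt n\,\widehat\bu=O_p(1)$ and $\Pr(\|\widehat\bu\|=r_n)\le\E\|\widehat\bu\|/r_n\to0$. Whenever $\|\widehat\bu\|<r_n$, the point $\bTheta^\star+\bN\widehat\bu$ is a local maximizer of \eqref{eq:objective}.
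\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:selection}]
Let $\mathcal Z=\{g:\bT_g\bTheta^\star=\bzero\}$. The criterion divided by $n$ is $F_n(\bu)-\|\bu\|^2/2-P_n(\bu)$, where now
\[
F_n(\bu)=R_n(\bu)-\lambda\sum_{g\notin\mathcal Z}w_g\|\bT_g(\bTheta^\star+\bN\bu)\|,
\qquad
P_n(\bu)=\lambda\sum_{g\in\mathcal Z}w_g\|\bT_g\bN\bu\|\ge0 .
\]
For $g\notin\mathcal Z$, the weight $w_g$ tends in probability to $\|\bT_g\bTheta^\star\|^{-\gamma}<\infty$. We work on the event that these weights are finite, whose probability tends to one, and put $\widehat\bu=\bzero$ elsewhere. On $\ball_n$, the function $F_n$ has the Lipschitz constant
\[
\Lambda_n=L_n+\lambda\sum_{g\notin\mathcal Z}w_g\|\bT_g\bN\|=O_p(n^{-1/2}).
\]
The set where $P_n$ is finite is a linear subspace, on which $P_n$ is continuous. The criterion therefore has a maximizer $\widehat\bu$ over $\ball_n$. Put $\widehat\bTheta_\lambda^\gamma=\bTheta^\star+\bN\widehat\bu$.

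Let $\mathcal U=\{\bu:\bT_g\bN\bu=\bzero\text{ for all }g\in\mathcal Z\}$. Since $P_n$ vanishes on $\mathcal U$,
\begin{equation}\label{eq:compare}
\tfrac12\|\widehat\bu\|^2-\tfrac12\|\bu\|^2+P_n(\widehat\bu)\le\Lambda_n\|\widehat\bu-\bu\|
\qquad\text{for all }\bu\in\mathcal U\cap\ball_n .
\end{equation}
Taking $\bu=\bzero$ gives $\|\widehat\bu\|\le2\Lambda_n=O_p(n^{-1/2})$, which is the rate. It follows that, with probability tending to one, $\widehat\bu$ is interior to $\ball_n$, so that $\widehat\bTheta_\lambda^\gamma$ is a local maximizer, and $\bT_g\widehat\bTheta_\lambda^\gamma\ne\bzero$ for all $g\notin\mathcal Z$.

It remains to show that $\Pr(\widehat\bu\in\mathcal U)\to1$, and we may assume $\mathcal U\ne\real^\nu$. The function $\bv\mapsto\sum_{g\in\mathcal Z}\|\bT_g\bN\bv\|$ is a norm on $\mathcal U^\perp$, so there it is at least $c\|\bv\|$ for a constant $c>0$. In \eqref{eq:compare}, let $\bu$ be the orthogonal projection of $\widehat\bu$ onto $\mathcal U$, and write $\bv=\widehat\bu-\bu$. This choice is allowed because $\|\bu\|\le\|\widehat\bu\|$, and it gives
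\[
c\,b_n\|\bv\|\le P_n(\bv)=P_n(\widehat\bu)\le\Lambda_n\|\bv\|,
\qquad b_n=\lambda\min_{g\in\mathcal Z}w_g .
\]
The two conditions on $\lambda$ force $\gamma>0$, and
\[
\sqrt n\,b_n=\frac{\lambda n^{(\gamma+1)/2}}{\max_{g\in\mathcal Z}\|\sqrt n\,\bT_g(\widehat\bTheta^{(0)}-\bTheta^\star)\|^{\gamma}}\longrightarrow\infty
\]
in probability, because the denominator is $O_p(1)$. Thus $c\,b_n>\Lambda_n$ with probability tending to one, and in that case $\bv=\bzero$.
\end{proof}

\section{Additional Details on the Third-Derivative Condition}\label{supp:third}

This section is not needed for the proofs above. In condition (C) of \citet{fan2001}, the third partial derivatives are bounded by integrable functions $M_{jkl}(\bV)$, and $H=\sum_{j,k,l}M_{jkl}$ satisfies condition~3. \citet{liu2025} refer to that condition but print the bound as $M_{jkl}(\bTheta)$, without the integrability clause. We read this as a misprint for condition (C). A bound depending on $\bTheta$ alone is also covered, with constant $H$, provided it is bounded near $\bTheta^\star$, as it must be to bound the Taylor remainder in their proof. Under a second-moment condition, which holds in all their simulation designs, the reading does not matter.

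\begin{proposition}[Sufficient Moment Condition]
If $\E\{(1+M)^2(1+\|\bx\|)^2\}<\infty$, then Theorem~\ref{thm:main} and Corollary~\ref{cor:selection} hold without condition~3.
\end{proposition}

\begin{proof}
Suppose that finitely many functions $h_a$ have gradients bounded by $s$ and Hessians bounded by $s^2$. The gradient of $\log\sum_a e^{h_a}$ is a weighted mean of the $\nabla h_a$. Its Hessian is the same weighted mean of the $\nabla^2h_a$ plus the weighted covariance of the $\nabla h_a$. The two are therefore bounded by $s$ and $2s^2$.

Let $z=1+\|\bx\|$, and restrict $\bTheta$ to a small compact neighborhood of $\bTheta^\star$. The linear predictors, $\log\pi_k$, and $\log(t\theta_k)$ for $t\ge1$ have gradients $O(z)$ and Hessians $O(z^2)$, uniformly in $t$ and $\bV$. By the previous paragraph, so do $\log\alpha_j^{[k]}$, $\log(\alpha_j^{[k]}+t\theta_k)$ and $\log(1+t\theta_k)$ for $t\ge0$. The logarithm of each summand in \eqref{eq:density} is a signed sum of $2M+1$ such terms. One more application gives $\|\nabla^2\log f\|\le C(1+M)^2z^2$ for a constant $C$, and this bound is integrable. By continuity and dominated convergence,
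\[
\|\bN\|^2\,\E\sup_{\|\bu\|\le n^{-1/4}}\big\|\nabla^2\log f(\bV;\bTheta^\star+\bN\bu)-\nabla^2\log f(\bV;\bTheta^\star)\big\|\longrightarrow0 .
\]
This quantity can replace the term containing $H$ in \eqref{eq:eps}, which is the only place where condition~3 was used.
\end{proof}

\end{document}
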